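# Limits of Uniqueness for Maximum Margin Separations in Finite Closure Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum margin half-spaces in finite closure systems are defined by means of a monotone linkage function and need not be unique. We determine how far this can be repaired by choosing the linkage function. For every finite closure system, we prove a min-max theorem: the smallest achievable worst-case number of optimal half-spaces is the largest $k$ for which an obstruction, called a $k$-blocking family, exists. For connected graphs with Kakutani shortest path closure, it follows that uniqueness is achievable exactly in the bipartite case. For explicitly given Kakutani closure systems on $n$ elements, we show that deciding whether uniqueness is achievable is PSPACE-complete. It is even PSPACE-hard, for any fixed $0<\varepsilon<1$, to distinguish this case from the one in which every linkage function leaves at least $n^{1-\varepsilon}$ optimal half-spaces for some training sets. Finally, we construct Kakutani closure systems in which a monotone linkage function achieves uniqueness, while every distance leaves $\Omega(n)$ optimal half-spaces in the worst case. This order is the largest possible.

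**Keywords:** closure systems · maximum margin separations · monotone linkages · uniqueness · lower bounds

## 1 Introduction

Two linearly separable finite point sets have exactly one separating hyperplane of maximum margin. The output of a support vector machine [3] is therefore determined by the data. Seiffarth, Horváth, and Wrobel [10] carried the maximum margin principle over to *finite closure systems*, measuring proximity by Mullat's *monotone linkage functions* [9]. Their aim was to constrain the arbitrary choices made by their earlier separation algorithm [11]. For *Kakutani* closure systems, they showed that a half-space of maximum margin can be found greedily.

Some arbitrariness remains, because several half-spaces may attain the maximum. The first open problem in [10] asks for a characterization of uniqueness in the Kakutani case. It also asks how the closure system and the linkage function interact, and whether such a characterization exists at all. Later work has dealt with the complexity of half-space separation (e.g., [5,8]) and with learnability under margin assumptions in metric spaces [1]. We are not aware of earlier results on the uniqueness problem.

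In this work we fix the closure system and allow the *best possible* linkage function. We call the resulting worst-case number of maximum margin half-spaces the *ambiguity* of the closure system. Our first result determines this number for all finite closure systems. We introduce *blocking families*, which force ties for every monotone linkage function, and prove that they are the only obstruction. For connected graphs whose shortest path closure is Kakutani, the criterion for uniqueness reduces to bipartiteness.

Our second result shows that no comparably simple criterion is likely to exist in general. Deciding whether a Kakutani closure system has ambiguity one is PSPACE-complete, even if all its half-spaces are listed in the input. Approximating the ambiguity within $n^{1-\varepsilon}$, where $n$ is the size of the ground set, is PSPACE-hard as well. Thus, unless NP = PSPACE, neither the possibility nor the impossibility of uniqueness has certificates verifiable in polynomial time. In contrast, the Kakutani property of graphs is characterized by a condition on six vertices [4].

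Our third result concerns the use of linkage functions in place of distances. We construct Kakutani closure systems of ambiguity one in which every distance produces linearly many ties. Hence, the generality of the framework in [10] is sometimes necessary for uniqueness.

Section 2 fixes the notation. Section 3 gives lower bounds on the ambiguity, and Section 4 constructs a linkage function attaining the optimum. Section 5 contains the hardness result and the separation from distances. Section 6 lists some open problems.

## 2 Preliminaries

We recall the necessary notions from [10].

**Closure Systems** A *closure system* is a pair $(E,\mathcal C)$, where $\mathcal C\subseteq 2^E$ contains $E$ and is closed under intersection. Throughout, $n=|E|$ is finite and $\emptyset\in\mathcal C$. The members of $\mathcal C$ are the *closed* sets, and $\rho(X)$ is the smallest closed set containing $X$. A *half-space* is a closed set $H$ whose complement $H^c$ is closed. It *separates* $X$ from $Y$ if $X\subseteq H$ and $Y\subseteq H^c$. We write
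$$s(X,Y)=\text{the number of half-spaces separating } X \text{ from } Y$$
and omit braces around singletons. Note that $s(X,Y)=s(Y,X)=s(\rho(X),\rho(Y))$. The system is *Kakutani* if $s(X,Y)>0$ for all disjoint closed sets $X,Y$.

For vertices $x,y$ of a connected graph, the *interval* $I(x,y)$ consists of the vertices on shortest paths between them. In the *shortest path closure*, a set is closed if it contains $I(x,y)$ whenever it contains $x$ and $y$.

**Linkage Functions and Margins** A *monotone linkage function* is a map $l:2^E\times E\to\mathbb R$ with $l(X,e)\ge l(Y,e)$ for $X\subseteq Y$. We call $l$ *distance-based* if $l(X,e)=\min_{x\in X}d(x,e)$ for all $X\neq\emptyset$, where $d:E\times E\to\mathbb R$ is any function. This includes all metrics. The *margin* of a half-space $H$ separating non-empty sets $A$ and $B$ is
$$\min\Big\{\min_{e\in H^c}l(\rho(A),e),\ \min_{e\in H}l(\rho(B),e)\Big\}.$$
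The separating half-spaces of maximum margin are called *optimal* for $(A,B)$.

## 3 Ambiguity of Maximum Margin Separations

Let $\mathrm{amb}(\mathcal C,l)$ be the largest number of optimal half-spaces over all pairs of non-empty sets $A,B\subseteq E$. The *ambiguity* of the closure system is
$$\mathrm{amb}(\mathcal C)=\min_l\ \mathrm{amb}(\mathcal C,l),$$
where $l$ ranges over all monotone linkage functions. Thus $\mathrm{amb}(\mathcal C)\le1$ means that some $l$ makes the optimal half-space unique for all separable training sets.

We begin with a counting bound. Let $h$ be the number of partitions of $E$ into two non-empty half-spaces.

**Proposition 1.** *If $n\ge2$, then $\mathrm{amb}(\mathcal C)\ge h/(n-1)$.*

*Proof.* Fix $l$. Give each edge $xy$ of the complete graph on $E$ the weight $\omega(xy)=\min\{l(\rho(x),y),l(\rho(y),x)\}$, and take a minimum spanning tree. For every half-space $H\ne\emptyset,E$, the tree contains a lightest edge $xy$ with $x\in H$ and $y\notin H$. The margin of $H$ for $(x,y)$ is then $\omega(xy)$, and no half-space separating $x$ from $y$ has a larger margin. So each of the $h$ partitions is optimal for one of the $n-1$ tree edges. ∎

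For example, $n$ points in general position in $\mathbb R^d$ admit $2\sum_{i=0}^d\binom{n-1}{i}$ dichotomies by affine hyperplanes [6]. For fixed $d$, their convex hull closure system, used in the experiments of [10], therefore has ambiguity $\Omega(n^{d-1})$.

The exact value is governed by a different obstruction. For $k\ge1$, a non-empty family $\mathcal B\subseteq\mathcal C\setminus\{\emptyset,E\}$ is *$k$-blocking* if for all $X\in\mathcal B$ and $e\notin X$ there are $X',Y\in\mathcal B$ with $X\subseteq X'$ and
$$s(X',Y)\ge k,\qquad s(X'\cup\{e\},Y)=0. \tag{1}$$
It is *weakly $k$-blocking* if for all $X\in\mathcal B$, $x\in X$, and $e\notin X$ there are $X',Y\in\mathcal B$ satisfying $x\in X'$ and (1).

For instance, a partition of $E$ into at least two closed sets is $k$-blocking if $s(X,Y)\ge k$ for all distinct parts $X,Y$. Indeed, take $X'=X$ and let $Y$ be the part containing $e$.

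**Lemma 2.** *If there is a $k$-blocking family, then $\mathrm{amb}(\mathcal C)\ge k$. If there is a weakly $k$-blocking family, then $\mathrm{amb}(\mathcal C,l)\ge k$ for all distance-based $l$.*

*Proof.* Given $l$, choose $X\in\mathcal B$ and $e\notin X$ minimizing $t=l(X,e)$. There are $X',Y\in\mathcal B$ satisfying (1) and $l(X',e)\le t$. In the first case this follows from $X\subseteq X'$. In the second, apply the definition to an $x\in X$ with $d(x,e)=t$.

Every half-space separating $X'$ from $Y$ avoids $e$ by (1), so its margin is at most $t$. By the minimality of $t$, its margin is also at least $t$. Hence all these half-spaces are optimal for $(X',Y)$. ∎

**Lemma 3.** *If $s(x,y)=1$, then each member of a 2-blocking family contains both or neither of $x,y$.*

*Proof.* If a member contains $x$ but not $y$, then (1) with $e=y$ gives two half-spaces separating $x$ from $y$. ∎

## 4 The Optimal Linkage Function

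We now show that Lemma 2 is tight for every closure system. Algorithm 1 deletes closed sets violating the blocking condition, in the spirit of the peeling procedures for monotone systems [9]. Meanwhile it records a sequence $\sigma$ of maps $2^E\to2^E$ that make sets grow. It uses the maps
$$\varphi_{X,e}(Z)=\begin{cases}Z\cup\{e\}&\text{if }X\subseteq Z,\\ Z&\text{otherwise.}\end{cases}$$
The algorithm serves as an existence proof and is not efficient.

> **Algorithm 1: Optimal Linkage**
>
> **Input:** a closure system $(E,\mathcal C)$ and an integer $k\ge0$
>
> **Output:** a $(k+1)$-blocking family, or a monotone linkage function $l$ with $\mathrm{amb}(\mathcal C,l)\le k$
>
> 1. Set $\mathcal B\leftarrow\mathcal C\setminus\{\emptyset,E\}$ and $\sigma\leftarrow(\rho)$.
> 2. Look for $e\in E$ and a set $X$, maximal among the members of $\mathcal B$ avoiding $e$, such that no $Y\in\mathcal B$ has $s(X,Y)>k$ and $s(X\cup\{e\},Y)=0$.
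> 3. If they exist, remove $X$ from $\mathcal B$, replace $\sigma$ by the concatenation $(\sigma,\varphi_{X,e},\sigma)$, and go to Line 2.
> 4. If $\mathcal B\ne\emptyset$, return $\mathcal B$.
> 5. Let $\beta_t(Z)$ be the result of applying the first $t\ge0$ maps of $\sigma$ to $Z$. Return $l$ with $l(Z,e)=\min\{t:e\in\beta_t(Z)\}$ for $Z\neq\emptyset$ and $l(\emptyset,e)=|\sigma|$.

**Theorem 4.** *For every finite closure system, $\mathrm{amb}(\mathcal C)$ is the largest $k$ for which a $k$-blocking family exists, and $0$ if there is none. In particular, uniqueness is achievable if and only if there is no 2-blocking family.*

*Proof.* By Lemma 2, it suffices to prove that Algorithm 1 is correct. A family returned in Line 4 is $(k+1)$-blocking, since every member avoiding $e$ lies in a maximal such member. For Line 5 we prove two invariants.

(a) $\mathcal B\cup\{\emptyset,E\}$ is closed under intersection, and its closure operator $\rho_{\mathcal B}$ is the composition of the maps in $\sigma$.

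(b) If the maps of $\sigma$ are applied one by one to two non-empty sets simultaneously, their $s$-value never drops from more than $k$ to $0$ in one step.

Both hold initially. Consider an iteration, with $\mathcal B$ denoting the family before $X$ is removed. Every proper superset of $X$ in $\mathcal B\cup\{E\}$ contains $e$. Hence $X$ is not an intersection of such supersets, and the smallest of them is $\rho_{\mathcal B}(X\cup\{e\})$. So the removal preserves closedness under intersection, and the new operator is $\rho_{\mathcal B}\circ\varphi_{X,e}\circ\rho_{\mathcal B}$. This proves (a).

For (b), the two copies of the old sequence are covered by induction. The middle map is applied to two sets in $\mathcal B\cup\{E\}$, and $X$ is the only set in this family that it changes. If the $s$-value of the two sets exceeds $k$, they are disjoint. So either nothing changes, or they are $X$ and an unchanged $Y\in\mathcal B$. In the latter case $s(X\cup\{e\},Y)>0$ by Line 2.

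Now suppose $\mathcal B=\emptyset$. By (a), $\beta_{|\sigma|}(Z)=E$ for all $Z\ne\emptyset$. All maps in $\sigma$ are monotone and extensive. Thus $l$ is a well-defined monotone linkage function, and $\beta_t(Z)$ increases with $t$.

Let $A,B$ be non-empty with $s(A,B)>0$. We may assume that they are closed. A separating half-space has margin greater than $t$ exactly if it separates $\beta_t(A)$ from $\beta_t(B)$. Take the last $t$ with $s(\beta_t(A),\beta_t(B))>0$, and note that $t<|\sigma|$. As margins are integers, the optimal half-spaces are those separating $\beta_t(A)$ from $\beta_t(B)$. By (b), there are at most $k$ of them. ∎

For graphs the criterion takes a familiar form. The proof uses a standard argument on parallel edges going back to Djoković [7].

**Corollary 5.** *Let $G$ be a connected graph with at least two vertices whose shortest path closure $\mathcal C$ is Kakutani. Then $\mathrm{amb}(\mathcal C)=1$ if and only if $G$ is bipartite.*

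*Proof.* Every edge $xy$ has $s(x,y)\ge1$. Call it *thin* if $s(x,y)=1$. If $G$ is bipartite, a half-space separating $x$ from $y$ must consist of the vertices closer to $x$ than to $y$. So all edges are thin. Lemma 3 and connectivity exclude 2-blocking families, and Theorem 4 applies.

For the converse, let $d$ be the graph distance. We first recall why intervals are closed, a known fact (cf. [5]). Suppose $I(p,q)$ is not closed, with $d(p,q)$ minimal. Then there are $x,y\in I(p,q)$ and a neighbor $z\in I(x,y)\setminus I(p,q)$ of $x$. The vertex $z$ is farther than $x$ from $p$ or from $q$, say from $p$, so $x\in I(p,z)$. Also $x\ne p$, since $I(p,y)\subseteq I(p,q)$. Thus $I(x,q)$ is closed and avoids $z$, and some half-space separates it from $z$. This half-space contains $p$ because $x\in I(p,z)$. It then contains $y$ and hence $z$, a contradiction.

Next let $xy$ be thin, and let $H$ separate $x$ from $y$. Consider any edge $x'y'$ with $x'\in H$ and $y'\notin H$. No half-space separates $x$ from $\{x',y\}$, so $x\in I(x',y)$. Likewise $y\in I(y',x)$. Thus $d(x',x)+1=d(x',y)\le d(y',y)+1$, and by symmetry equality holds. Therefore $y'\in I(x',y)$ and $x'\in I(y',x)$. A half-space separating $x'$ from $y'$ must then separate $x$ from $y$, so $x'y'$ is thin.

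Call a half-space *thick* if it cuts no thin edge. We have shown that all half-spaces cutting a non-thin edge are thick. Partition the vertices into classes according to the thick half-spaces containing them. The classes are closed.

A cycle crosses each cut $\{H,H^c\}$ an even number of times, so an odd cycle contains a non-thin edge. Hence a non-bipartite graph has at least two classes. A shortest path between vertices of different classes contains a non-thin edge and crosses each such cut at most once. So at least two thick half-spaces separate these classes, and the partition is 2-blocking. ∎

Trees are Kakutani [11] and have $h=n-1$, so they attain the bound in Proposition 1.

## 5 The Complexity of Uniqueness

For general Kakutani closure systems we consider the following problem.

**Unique Margin (UM) Problem:** *Given* a finite set $E$ and a list of subsets whose intersections form a Kakutani closure system $\mathcal C$, *decide* whether $\mathrm{amb}(\mathcal C)\le1$.

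**Theorem 6.** *The UM problem is PSPACE-complete. For every fixed $0<\varepsilon<1$, it is PSPACE-hard to distinguish $\mathrm{amb}(\mathcal C)=1$ from $\mathrm{amb}(\mathcal C)\ge n^{1-\varepsilon}$, even if the list contains all half-spaces.*

**Theorem 7.** *For every $r\ge2$ there is a Kakutani closure system with $n=O(r)$ and $\mathrm{amb}(\mathcal C)=1$ such that $\mathrm{amb}(\mathcal C,l)\ge r$ for all distance-based $l$.*

The linear order in Theorem 7 cannot be improved, because $\mathrm{amb}(\mathcal C)=1$ implies $h\le n-1$ by Proposition 1. Both theorems rest on the construction in Section 5.1, which we apply to quantified formulas in Section 5.2.

### 5.1 Kakutani Closure Systems from Rules

Let $\Gamma$ be a graph on a finite set $N$ of *items*, and let $\mathcal K$ be the set of its cliques, including $\emptyset$. A *rule* $P\to c$ has a *body* $P$ and a *head* $c\notin P$, with $P\cup\{c\}\in\mathcal K$. We are given a set of rules in which each item is the head of one or two rules.

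Fix $r\ge2$. Identify a clique $Q$ with the vector in $\mathbb Z_{2r}^N$ having entry $r$ on $Q$ and $0$ elsewhere. The ground set $E$ consists of $\mathcal K$ and of $r-1$ *inner* vectors for each rule $P\to c$. These agree with $P$ outside $c$. Their $c$-entries are $1,\dots,r-1$ for the first rule with head $c$, and $r+1,\dots,2r-1$ for the second. Together with its ends $P$ and $P\cup\{c\}$, they form the *path* of the rule.

In other words, we subdivide selected edges of the simplex graph of $\Gamma$ [2]. Note that the support of every vector in $E$ is a clique.

A *half-circle* is a set of $r$ consecutive residues modulo $2r$. The *listed* sets are $\{x\in E:x_c\in J\}$, for items $c$ and half-circles $J$. Their complements are listed too. Let $\mathcal C$ consist of all intersections of listed sets.

**Lemma 8.** *Any two disjoint non-empty closed sets are separated by a listed set. Hence $(E,\mathcal C)$ is Kakutani, and all half-spaces other than $\emptyset$ and $E$ are listed.*

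*Proof.* For a non-empty closed set $X$, let $X_c$ be the intersection of the half-circles containing all $c$-entries of $X$, or $\mathbb Z_{2r}$ if there are none. Then
$$X=\{x\in E:x_c\in X_c\text{ for all }c\}.$$
If $X_c\neq\mathbb Z_{2r}$, it is an arc of at most $r$ residues whose two ends are $c$-entries of vectors in $X$. Two disjoint arcs of at most $r$ residues are separated by a half-circle. So it suffices to show that non-empty closed sets $X,Y$ intersect whenever $X_c\cap Y_c\ne\emptyset$ for all $c$.

Suppose first that some $X_c\cap Y_c$ contains neither $0$ nor $r$, and let $J$ be a maximal arc in it. All vectors with $c$-entry in $J$ belong to one path, so they agree outside $c$. Each end of $J$ is the corresponding end of $X_c$ or of $Y_c$. If one end comes from $x\in X$ and the other from $y\in Y$, then $x\in Y$. Otherwise we may assume $J=X_c$. Then any $x\in X$ has $X_{c'}=\{x_{c'}\}$ for all $c'\ne c$, and again $x\in Y$.

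Now suppose that every $X_c\cap Y_c$ contains $0$ or $r$. Put $Q=\{c:0\notin X_c\cap Y_c\}$. Let $c,c'\in Q$ be distinct, say with $0\notin X_c$. Since $r\in X_{c'}$, some $x\in X$ has $x_{c'}\ne0$. It also has $x_c\ne0$, so $c$ and $c'$ are adjacent. Thus $Q$ is a clique, and it lies in $X\cap Y$. ∎

We next describe blocking families in terms of cliques. A *box* is a non-empty set
$$X=[L,U]=\{Q\in\mathcal K:L\subseteq Q\subseteq U\},$$
where we take $L$ and $U$ to be the intersection and the union of its cliques. No half-circle contains both $0$ and $r$. Hence any non-empty set of cliques with intersection $L$ and union $U$ has the closure
$$\{x\in E: x_c=r\text{ for }c\in L,\ \ x_c=0\text{ for }c\notin U\}. \tag{2}$$

We use the following terms, where $\triangle$ denotes symmetric difference.

- A box is *stable* if it contains both or neither of $P$ and $P\cup\{c\}$, for every rule $P\to c$. In particular, $[\emptyset,U]$ is stable exactly if $U$ is *closed under the rules*, that is, $P\subseteq U$ implies $c\in U$.
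- An item $c$ is a *wall* of $X$ if $Q\triangle\{c\}\in\mathcal K\setminus X$ for some $Q\in X$. All cliques of $X$ then agree on $c$.
- Boxes $X,Y$ *touch at* $c$ if $Q\triangle\{c\}\in Y\setminus X$ for some $Q\in X\setminus Y$.

A non-empty family $\mathcal F$ of stable boxes other than $\mathcal K$ is *rigid* if for every $X\in\mathcal F$ and every wall $c$ of $X$, some $X',Y\in\mathcal F$ with $X\subseteq X'$ touch at $c$. It is *weakly rigid* if, in place of $X\subseteq X'$, we only require that $X'$ can be chosen to contain any one prescribed clique of $X$.

**Lemma 9.** *(i) If $\mathcal F$ is (weakly) rigid, then $\{\rho(X):X\in\mathcal F\}$ is (weakly) $r$-blocking. (ii) If there is a 2-blocking family, then there is a rigid family.*

*Proof.* (i) Let $X=[L,U]\in\mathcal F$. By (2), $\rho(X)\cap\mathcal K=X$, so $\rho(X)\ne E$. Any $e\notin\rho(X)$ violates (2) at an item $c$ with $e_c\in\{0,r\}$. Otherwise $e$ would be an inner vector of a path with exactly one end in $X$, contrary to stability. If such a $c$ exists in $L$, choose it there. If not, the support of $e$ contains $L\cup\{c\}$, which is therefore a clique. In both cases $c$ is a wall of $X$.

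Take $X'\supseteq X$ and $Y$ touching at $c$, witnessed by $Q\in X'$. One of $\rho(X'),\rho(Y)$ has all $c$-entries $0$, and the other has all $c$-entries $r$. The $r$ half-circles containing $0$ give distinct half-spaces, as they differ on the path of the first rule with head $c$. So $s(\rho(X'),\rho(Y))\ge r$. Moreover, $Q$ and $e$ have opposite $c$-entries. Thus every listed set containing both also contains $Q\triangle\{c\}\in Y$, which proves (1).

In the weak case we must also place a given $x\in\rho(X)$ in $\rho(X')$. If $x$ is a clique, prescribe it. If $x$ is inner, both ends of its path lie in $X$ by (2). Prescribe one of them, and stability gives $x\in\rho(X')$. The previous argument applies unchanged, since $X$ and $X'$ still agree on $c$.

(ii) By Lemma 8, consecutive vectors on a path have $s$-value 1. By Lemma 3, a member of a 2-blocking family contains each path entirely or avoids it. By (2), it is therefore the closure of a stable box other than $\mathcal K$. We show that these boxes form a rigid family.

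Let $c$ be a wall of such a box $X$, witnessed by $Q_0\in X$ and $e=Q_0\triangle\{c\}$. By (1) and the Kakutani property, the family has disjoint boxes $X'=[L',U']\supseteq X$ and $Y$ such that $\rho(X'\cup\{e\})$ meets $\rho(Y)$. By (2), if this intersection contains an inner vector, it contains the ends of its path. So it contains a clique $Q'$, and $Q'\in Y$.

This clique violates the constraints of $X'$ at $c$ and nowhere else. The set $Q=Q'\triangle\{c\}$ is a clique. This is clear if $c\in Q'$. Otherwise $c\in L'$, so $c$ is adjacent to all items of $Q'\subseteq U'$. Hence $Q\in X'$, and $X',Y$ touch at $c$. ∎

We build rigid families by *cutting*. Let $X=[L,U]$ be stable and $c\in U\setminus L$. If $X$ contains no body of a rule with head $c$, we may cut it into the cliques with $c$ and those without $c$. These two halves are stable boxes that touch at $c$, and all their other walls are walls of $X$. Consequently, when we add all boxes obtainable by repeated cutting to a family, (weak) rigidity has to be checked only for the walls of the original boxes.

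### 5.2 Encoding Quantified Formulas

Deciding the truth of a quantified Boolean formula $\Phi$ in prenex conjunctive normal form is PSPACE-complete [12]. We assume that $\Phi$ has at least one variable and no empty clause. We arrange clauses, viewed as sets of literals, on consecutive *levels* $1,2,\dots$ as follows.

1. Each variable $p$, in the order of quantification, gets a level. It holds the clause $\{p,\bar p\}$ if $p$ is existential, and the two clauses $\{p\},\{\bar p\}$ if $p$ is universal.
2. Each clause of $\Phi$ gets a level of its own.
3. Each variable $p$ gets a further level, holding its *check clause* $\{p,\bar p\}$.

Clauses on different levels are regarded as distinct. Consider a game in which, level by level, Refuter picks a clause and Prover picks one of its literals. Prover wins if the chosen literals are *consistent*, meaning that they include no complementary pair. Prover has a winning strategy exactly if $\Phi$ is true. This holds whether or not the check levels are played.

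The items are $u,v,f,g,w$, all literals, and two *clause items* $a_C,b_C$ for each clause $C$. The rules are:

- (R1) $u\to v$, $\ v\to u$, $\ \{u,v\}\to f$, $\ g\to f$, $\ u\to w$.
- (R2) $u\to p$, $\ u\to\bar p$, $\ \{u,p\}\to\bar p$ for each variable $p$.
- (R3) $a_C\to b_C$ and $b_C\to a_C$ for each clause $C$.
- (R4) $b_D\to b_C$ if $D$ is the first clause on the level following that of $C$, and $b_D\to a_C$ if it is the second. Also $b_D\to g$ for each $D$ on level 1.
- (R5) $\{p,\bar p\}\to a_C$ if $C$ is the check clause of $p$.

Each item is the head of one or two rules. The graph $\Gamma$ has the edges required by the rules, all edges $wb_C$, and the edges $\lambda a_C$ for $\lambda\in C$.

We record the structure of $\Gamma$. The subgraph on $g$ and the clause items is triangle-free. Indeed, placing $g$ on level 0, all its edges except the $a_Cb_C$ join consecutive levels, and $a_C,b_C$ have no common neighbor in it. Furthermore:

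- A clique containing $u$ lies in $\{u,v,f\}$, in $\{u,w\}$, or in some $\{u,p,\bar p\}$.
- A clique containing a literal lies in some $\{p,\bar p,u\}$ or $\{p,\bar p,a_C\}$.
- The neighbors of $v$ are $u,f$, and those of $f$ are $u,v,g$. The neighbors of $w$ are $u$ and the items $b_C$.

So all cliques have at most three items. We also need two consequences of the rules.

**(F1)** If a set closed under the rules contains a clause item of level $i$, then it contains $f$, $g$, and all clause items of smaller levels.

**(F2)** Suppose a stable box contains a clique $Q$ that has a clause item, but neither a literal nor $w$. Then the box contains $\emptyset$, and hence all subsets of $Q$.

Fact (F1) follows from (R1), (R3), and (R4). In (F2), $Q$ is a singleton or the edge of a rule in (R3) or (R4). By stability, the box contains $\{a_C\}$ or $\{b_C\}$ for some $C$. By (R3) it contains both, and so it contains $\emptyset$.

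**Lemma 10.** *If $\Phi$ is true, then there is a rigid family.*

*Proof.* Consider the stable boxes
$$W=[\emptyset,N\setminus\{u,v\}],\quad W_u=\{\{f\},\{f,u\}\},\quad W_v=\{\{f\},\{f,v\}\},\quad X_0=[\emptyset,\{f,g,w\}].$$
For a clause $C$ and a consistent set $\Lambda$ of literals, let $X(C,\Lambda)=[\emptyset,U]$. Here $U$ consists of $f,g,w$, the literals in $\Lambda$, and the items of all clauses other than $C$ on levels up to that of $C$. This $U$ is closed under the rules, so the box is stable.

Let $\mathcal F$ consist of $W,W_u,W_v,X_0$, a selection of boxes $X(C,\Lambda)$ specified below, and everything obtainable from these by cutting. Cutting provides the following members.

- For a literal $\lambda$, cutting $W$ at $\lambda$ gives a box containing $\{\lambda\}$ but not $\emptyset$. If $\lambda\in C$, further cuts at $\bar\lambda$ and $a_C$ give $\{\{\lambda,a_C\}\}$.
- Cutting $W$ at $w$ and then at $b_C$ gives a box containing $\{w,b_C\}$ but not $\{w\}$.
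- Cutting $W_u$ and $W_v$ gives $\{\{f,u\}\}$ and $\{\{f,v\}\}$.
- Cutting $X_0$ at $g$ gives $\{\{g\},\{f,g\}\}$. Cutting the other half at $f$ gives $\{\emptyset,\{w\}\}$.

The walls of $W$ are $u$ and $v$, where it touches $\{\{f,u\}\}$ and $\{\{f,v\}\}$. The walls of $W_u$ are $f,v,g$, where it touches $\{\emptyset,\{w\}\}$, $\{\{f,v\}\}$, and $\{\{g\},\{f,g\}\}$, respectively. The case of $W_v$ is symmetric.

For $X_0$ and the boxes $X(C,\Lambda)$, the walls $u,v$ are handled by $X'=W$. At a literal wall, the box itself touches a member from the first item above. Only their clause item walls remain, whatever the selection. For these, the first two items give
$$X(C,\Lambda)\text{ touches members of }\mathcal F\text{ at }a_C\text{ and at }b_C\quad\text{if }\Lambda\cap C\ne\emptyset. \tag{3}$$

Now fix a winning strategy of Prover on all levels. Select $X(C_i,\{\lambda_1,\dots,\lambda_i\})$ for every initial part $C_1,\lambda_1,\dots,C_i,\lambda_i$ of a play following this strategy, and associate $X_0$ with the empty play. These boxes grow along each play. If an item of $C$ is a wall of one of them, then $C$ is the last clause played or lies on a later level. Extend the play, if necessary, until Refuter has picked $C$ and Prover has answered. By (3), the resulting box can serve as $X'$. ∎

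**Lemma 11.** *If there is a rigid family, then $\Phi$ is true.*

*Proof.* Let $\mathcal F$ be rigid. We first show that some member contains $\emptyset$ but not $\{f\}$. Suppose there is none. Call a clique *void* if it lies in no member. We will show that all cliques are void, a contradiction.

Call an item $c$ *removable* if no member $[L,U]$ has $c\in L$. Deleting a removable item from a clique keeps it inside every member that contained it. If $c$ is not removable, then it is a wall of a member with $c\in L$, and rigidity gives
$$\text{a clique }Q\ni c\text{ and a member containing }Q\setminus\{c\}\text{ but not }Q. \tag{4}$$

A member containing $\{u\}$ contains $\{v\}$ by (R1). It thus equals $[\emptyset,U]$, where $U\ni u$ is closed under the rules. By (R1), (R2), (R5), (R3), and (F1) we get $U=N$, which is excluded. So $\{u\}$ is void. By stability, so are $\{v\}$ and all cliques containing $u$, except possibly $\{u,f\}$.

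For $c=f$, the set $Q\setminus\{f\}$ in (4) would be one of $\emptyset,\{g\},\{u\},\{v\},\{u,v\}$. The first is excluded by our supposition and the second by the rule $g\to f$. The others are void. Hence $f$ is removable, and $\{u,f\}$ is void too.

It follows that no two members touch at $u$, so $u$ is not a wall of any member. Therefore $Q$ is void whenever $Q\cup\{u\}$ is a clique. This includes $\emptyset$, $\{f\}$, and all cliques of literals. Since $\emptyset$ is void, all cliques described in (F2) are void as well.

Now $w$, $g$, and all $a_C$ are removable, because in each case $Q\setminus\{c\}$ in (4) would be void:

- For $c=w$, it is $\{u\}$ or a possibly empty set of items $b_D$.
- For $c=g$, it is $\emptyset$, $\{f\}$, or some $\{b_D\}$.
- For $c=a_C$, it is a possibly empty set of literals or some $\{b_D\}$.

Delete $f,g,w$, and all $a_C$ from an arbitrary clique. What remains either consists of items $b_D$ or forms a clique with $u$, and is thus void. So all cliques are void, which is the desired contradiction.

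Hence $\mathcal F$ has a member $[\emptyset,U_0]$ with $f\notin U_0$. By (F1), $U_0$ has no clause item. We now give Prover a strategy for the game without check levels. After level $i$, Prover holds a member $[\emptyset,U_i]$ such that $U_i$ contains all literals chosen so far and no clause item of level greater than $i$.

Let Refuter pick $C$ on level $i+1$. Then $a_C$ is a wall of $[\emptyset,U_i]$. So some member $[\emptyset,U_{i+1}]$ with $U_i\subseteq U_{i+1}$ touches a member $Y$ at $a_C$. In particular $a_C\notin U_{i+1}$, and by (F1), $U_{i+1}$ has no clause item of level greater than $i+1$. There is also a clique $Q\subseteq U_{i+1}$ with $Q\cup\{a_C\}\in Y$ and $Q\notin Y$. As $w$ is not adjacent to $a_C$, (F2) shows that $Q$ contains a literal. This literal is adjacent to $a_C$, so it belongs to $C$, and Prover picks it.

The final set $U_i$ contains no item of a check clause. By (R5), its literals are consistent. Thus Prover wins, and $\Phi$ is true. ∎

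### 5.3 Proofs of Theorems 6 and 7

*Proof of Theorem 6.* If $\Phi$ is true, then $\mathrm{amb}(\mathcal C)\ge r$ by Lemmas 10, 9(i), and 2. If $\Phi$ is false, there is no 2-blocking family by Lemmas 11 and 9(ii). As non-trivial half-spaces exist, Theorem 4 then gives $\mathrm{amb}(\mathcal C)=1$.

The total number $M$ of cliques and rules is polynomial in the size of $\Phi$, and $n\le Mr$. Choose $r=M^{\lceil1/\varepsilon\rceil}$. Then $n\le r^{1+\varepsilon}$, so $r\ge n^{1-\varepsilon}$. By Lemma 8, the system is Kakutani and all its half-spaces can be listed in polynomial time. This proves the hardness claims.

For membership in PSPACE, let $\mathcal P\subseteq\mathcal C\setminus\{\emptyset,E\}$ have between $1$ and $n$ members. Recursively call a closed set $X\neq\emptyset,E$ *good* if for each $e\notin X$ one of the following holds:

- Some $Y\in\mathcal P$ has $s(X,Y)\ge2$ and $s(X\cup\{e\},Y)=0$.
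- Some good proper superset of $X$ avoids $e$.

The recursion has depth at most $n$, and $s$ can be computed by enumeration. So we can test in polynomial space whether some $\mathcal P$ consists of good sets only. If one does, the good sets form a 2-blocking family.

Conversely, let $\mathcal B$ be 2-blocking. Adding all non-empty intersections of members preserves this property, so assume they are present. For each $z\in\bigcup\mathcal B$, let $P_z$ be the smallest member containing $z$, and let $\mathcal P$ consist of these sets. Whenever (1) holds, the Kakutani property gives some $z\in\rho(X'\cup\{e\})\cap Y$. Then (1) remains true with $P_z$ in place of $Y$. By downward induction on size, all members of $\mathcal B$ are good, including those of $\mathcal P$. By Theorem 4, the test therefore decides the UM problem. ∎

*Proof of Theorem 7.* Apply the construction to the false formula
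$$\exists p\,\exists q\ (p\vee q)\wedge(p\vee\bar q)\wedge(\bar p\vee q)\wedge(\bar p\vee\bar q).$$
Then $n=O(r)$ and, as above, $\mathrm{amb}(\mathcal C)=1$. Form $\mathcal F$ as in the proof of Lemma 10, but select *all* boxes $X(C,\Lambda)$.

We claim that $\mathcal F$ is weakly rigid. As shown there, it suffices to consider a wall $a_C$ or $b_C$ of $X_0$ or of a selected box. Let $Q$ be a prescribed clique of that box. It contains at most one literal, since only complementary literals are adjacent. Every clause on every level has two literals, so some $\lambda\in C$ is consistent with the literal of $Q$, if there is one. Let $\Lambda$ consist of $\lambda$ and that literal. Each level has only one clause, so all clause items in $Q$ lie on levels before that of $C$. Thus $Q\in X(C,\Lambda)$, and (3) proves the claim.

Lemmas 9(i) and 2 now give $\mathrm{amb}(\mathcal C,l)\ge r$ for all distance-based $l$. ∎

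## 6 Concluding Remarks

We have determined how far ties between maximum margin half-spaces can be reduced by the choice of a monotone linkage function. Blocking families give the exact answer for all finite closure systems. For connected Kakutani graphs, uniqueness is achievable precisely in the bipartite case, whereas for general Kakutani closure systems the question is PSPACE-complete. Restricting attention to distances can raise the number of optimal half-spaces from one to a constant fraction of $n$.

Our results concern the best linkage function and the worst training sets. They do not characterize uniqueness for a prescribed linkage function, and they do not say how often ties occur for random training sets. The complexity of deciding whether some metric achieves uniqueness also remains open. Finally, it would be interesting to know whether the exact ambiguity of a non-bipartite Kakutani graph can be computed in polynomial time.
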